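# Online Set Cover with Happiness Costs and Repetitions: A Square-Root Lower Bound and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online Algorithms, Competitive Analysis, Online Set Cover, Happiness Cost, Repetitions, Lower Bounds.

**Abstract:** In Online Set Cover with Happiness Costs, a request is a group of elements, and a penalty is due if more than one purchased subset is used to serve it. Markarian gave a polylogarithmic competitive ratio when every element arrives once. She asked about the extension in which elements repeat and each repetition needs a different subset. We determine how far such a guarantee extends, allowing the algorithm to reassign old requests for free. Suppose requests have at most $k$ elements and elements arrive at most $r$ times. For fixed $k$ and $r$, with $n$ elements and polynomially many subsets, the optimal randomized ratio is polylogarithmic if $(k-1)(r-1)\le 1$. In every other case it is $\tilde\Theta(\sqrt n)$. The lower bound, $\Omega(\sqrt{n/\log n})$, needs only four subsets and unit costs. If happiness costs are refunded when a request is reunited, the ratio in the hard cases is still $\tilde\Theta(\min\{(nh)^{1/3},\sqrt n\})$, for polynomially many unit-cost subsets and happiness cost $h\ge1$. All bounds concern an oblivious adversary and unrestricted running time.

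## 1 INTRODUCTION

In the *Online Set Cover* problem (OSC), a universe of $n$ elements and $m$ subsets with costs are known in advance. Elements arrive one at a time and must be covered by irrevocable purchases (Alon et al., 2009). A randomized algorithm is *$\alpha$-competitive* if, on every fixed input, its expected cost is at most $\alpha$ times the optimal offline cost $Opt$. We write $d$ for the largest number of subsets containing an element.

Two extensions of OSC admit polylogarithmic ratios. In *OSC with repetitions* (Alon et al., 2005), an element that arrives $j$ times needs $j$ different subsets. In *OSC with Happiness Costs*, or OSC-HC (Markarian, 2021), elements arrive in groups, and a group that is not served by a single subset incurs a penalty. The concluding section of (Markarian, 2021) proposes combining the two. We formalize the combination as follows.

**Definition 1.** *(OSC-HC with Repetitions, or OSC-HCR) A universe of $n$ elements and $m$ subsets with nonnegative costs are given. Each step brings a request, which is a nonempty set of at most $k$ elements with a nonnegative happiness cost. An element occurs in at most $r$ requests, and in no more requests than there are subsets containing it.*

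*After each step, the algorithm presents a service plan for all requests so far. The plan gives each occurrence of an element a purchased subset containing that element. Different occurrences of the same element receive different subsets. A request is split if its elements do not all receive the same subset. Its happiness cost is paid once, at the latest when it is first split.*

*Purchases and payments are final, but the plan may be changed for free. The objective is their total cost.*

For $r=1$ this is OSC-HC, and for $k=1$ it is OSC with repetitions.

Changes of plan must be allowed for the question to be interesting. Take unit-cost subsets $\{x,y\}$ and $\{x,z\}$. Request $\{x\}$, and then request one of the two subsets at random, with a huge happiness cost. An algorithm that cannot revise its first decision has an unbounded ratio.

We also study a version that is even more generous to the algorithm.

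**Definition 2.** *(OSC-HCR with refunds) The rules are those of Definition 1, except that the algorithm pays only for its subsets and for the requests split in its last plan. It does not know when the input ends.*

**Results & Techniques.** We prove the following for randomized algorithms.

– If $(k-1)(r-1)\ge2$, every algorithm for OSC-HCR has ratio $\Omega(\sqrt{n/\log n})$. This holds with $m=4$, $d\le3$, and all costs equal to 1 (Theorem 1).

– For the same $k$ and $r$, the ratio with refunds is $\Omega(\min\{(nh/\log n)^{1/3},\sqrt{n/\log n}\})$. Here $m\le n$, $d\le3$, subsets cost 1, and every happiness cost is $h\ge1$ (Theorem 2).

– If $k=r=2$, the ratio is $O(\log(m+n)\log n)$ (Theorem 3). Together with the known cases $k=1$ and $r=1$, this covers all pairs with $(k-1)(r-1)\le1$.

– For fixed $k,r$ and polynomial $m$, both lower bounds are tight up to a factor $O(\log n)$, if running time is unrestricted (Theorem 4).

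The first result comes entirely from the interaction of the two features. With four unit-cost subsets, buying all of them is 4-competitive if either repetitions or happiness costs are absent.

The lower bounds rest on a game in which Boolean constraints arrive and must be permanently deleted to keep the rest satisfiable. We construct constraints of total circuit size $O(T^2\log T)$ for which $O(T)$ deletions suffice offline, while $\Omega(T^2)$ are needed online. We then translate the constraints into requests so that one happiness payment disables only a constant number of constraints.

**Outline.** Section 2 discusses earlier work. Section 3 recasts the problem as list coloring and gives the translation from constraints to requests. Section 4 proves the lower bounds. Sections 5 and 6 describe and analyze the algorithms, and Section 7 lists what remains open.

## 2 RELATED WORK

(Alon et al., 2009) gave an $O(\log m\log n)$-competitive algorithm for OSC. (Korman, 2004) proved a matching bound for polynomial-time algorithms, assuming $NP\not\subseteq BPP$. Without complexity assumptions, (Doron-Arad and Naor, 2026) proved a randomized lower bound of $\Omega(\sqrt m)$ using $n=2^m-1$ elements. (Levin, 2026) then proved $\Omega(\log m\log n/(\log\log m+\log\log n))$ for $\log^2n\le m\le2^n$, with the set system revealed online. No bound inherited from OSC can exceed $O(\log m\log n)$, and we know of no other lower bound for OSC-HCR.

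(Alon et al., 2005) obtained a randomized ratio of $O(\log^2(mn))$ for OSC with repetitions. (Markarian, 2021) gave the ratio $O(\log d\log n)$ for OSC-HC. That algorithm is stated with one common rounding threshold, whereas its analysis uses independence. We use independent thresholds and recover the bound along the way.

The closest work to our lower bound is (Doron-Arad and Naor, 2026). We borrow their strategy of repeatedly discarding a random half of a family of solutions, chosen so that many solutions always have a large union. They enforce each halving with exponentially many elements. Our task is to enforce all the halvings with an input of nearly quadratic size, although the algorithm may switch off any part of that input at unit price.

We use expander codes (Sipser and Spielman, 1996), linear-size hashing (Ishai et al., 2008), and the expander replacement of (Papadimitriou and Yannakakis, 1991). Encoding formulas by colorings at degree three is familiar from NP-hardness proofs (Holyer, 1981; Kratochvíl and Tuza, 1994). We give our gadgets explicitly because the lists must come from a set system.

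Our first algorithm uses the fractional update of (Buchbinder and Naor, 2009). It imposes constraints relative to the items that are certain to be bought, as in (Gupta and Nagarajan, 2014). The other two algorithms adapt the idea of following a random surviving solution (Korman, 2004).

## 3 GRAPH FORMULATION & SOLUTION MAPPING

**Lists and Waivers.** Give each request a private *waiver*, priced at its happiness cost. Subsets and waivers are called *items*, and $c(P)$ denotes the cost of a collection $P$ of items. The *list* $L(R)$ of a request $R$ consists of its waiver and all subsets containing $R$. The *conflict graph* joins two requests if they share an element. Its maximum degree is at most $k(r-1)$.

Call $P$ *feasible* if both of the following hold.

**(F1)** Every element that has arrived $j$ times lies in at least $j$ subsets of $P$.

**(F2)** The conflict graph has a proper coloring in which each request $R$ takes a color from $L(R)\cap P$.

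**Lemma 1.** *$P$ is feasible if and only if some service plan uses only subsets in $P$ and splits only requests whose waivers are in $P$.*

*Proof.* A plan implies (F1). It also gives (F2): color each split request by its waiver and each other request by its subset.

Conversely, serve each request that is colored by a subset with that subset. At every element, the subsets used so far are distinct. By (F1), enough other subsets remain for the element's other occurrences. □

Thus, with or without refunds, $Opt$ is the least cost of a feasible collection.

**From Constraints to Requests.** A *pool* $\Pi$ is a list of constraints on Boolean variables, with duplicates counted separately. Each constraint is given by a nonempty circuit of fan-in two. Let $\|\Pi\|$ be the total number of gates. A constraint may also be labeled with the name of an *escape subset*, and several constraints may share a label.

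**Lemma 2.** *There is a constant $C$ with the following property. For $(k,r)\in\{(3,2),(2,3)\}$ and any pool $\Pi$, there exist:*

– *a set system with at most $C\|\Pi\|$ elements and $d\le3$, whose subsets are four basic subsets and the escape subsets;*

– *a request sequence, called the preamble, and one trigger request for each constraint;*

– *an inclusion-preserving map $\mathrm{Del}$ from sets of waivers to subsets of $\Pi$, with $|\mathrm{Del}(W)|\le C|W|$.*

*For every $A\subseteq\Pi$, the preamble followed by the triggers of $A$ is a valid input, and the following hold.*

*(a) Suppose $V\subseteq A$ and $A\setminus V$ is satisfiable. Take the basic subsets and, for each $f\in V$, either the waiver of its trigger or its escape subset. This collection is feasible.*

*(b) Suppose $P$ is feasible and $W$ is its set of waivers. Then the constraints of $A\setminus\mathrm{Del}(W)$ that have no escape subset in $P$ are simultaneously satisfiable.*

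*Proof.* **The formula.** Introduce a variable for each gate, and express the correctness of that gate by four clauses with three literals. Count the output of each circuit as one further occurrence of its output variable. Every occurrence of a variable now belongs to one constraint.

Replace each variable by one *copy* per occurrence. On the $g$ copies of a variable, place a multigraph of maximum degree at most $\Delta$ in which every set $K$ of at most $g/2$ vertices has at least $|K|$ outgoing edges. Such expanders exist for all $g$, with $\Delta$ an absolute constant (Hoory et al., 2006). For each edge, add two clauses saying that its ends are equal, repeating a literal to make three. There are $O(\|\Pi\|)$ clauses, and each copy is in $O(1)$ of them.

**Switches.** Name the basic subsets $0,1,2,3$. We define the set system by giving the *type* of each element, that is, the subsets containing it. A request may be colored by a subset exactly when that subset belongs to the types of all its elements. In describing the gadgets, we consider only colorings without waivers.

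A *switch* has a palette $\{a,b\}\subset\{0,1,2\}$ and a size parameter $g$. It is built in one of two ways.

*Case $(k,r)=(3,2)$.* Take the requests $\{u_{i-1},u_i,e_i\}$ for $1\le i\le2g$, where all elements have type $\{a,b\}$. Their colors must alternate, so there are exactly two colorings. Call the elements $e_i$ *sockets*.

*Case $(k,r)=(2,3)$.* Let $p_0$ be the member of $\{0,1,2\}\setminus\{a,b\}$. Put $(p_1,p_2,p_3)=(a,3,b)$ and extend with period four. For $i$ modulo $4g$, take an element $e_i$ of type $\{p_{i-1},p_i,p_{i+1}\}$ and a request $R_i=\{e_i,e_{i+1}\}$.

The possible colors of $R_i$ are $p_i$ and $p_{i+1}$. If $R_i$ takes $p_{i+1}$, then $R_{i+1}$ must take $p_{i+2}$, and so on around the cycle. Hence either every $R_i$ takes $p_i$, or every $R_i$ takes $p_{i+1}$. The color left free at $e_i$ is $p_{i+1}$ in the first coloring and $p_{i-1}$ in the second. The sockets are the $e_i$ with even $i$.

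In both cases, call the two colorings *true* and *false*. Each socket has exactly one free color. At $g$ sockets it is $a$ when the switch is true and $b$ when it is false. At the other $g$ sockets it is the reverse.

A *port* to an element $z$ is a request $\{e,z\}$, where $e$ is a socket used by no other port and the type of $z$ contains the palette. The port must take the free color of $e$. It therefore displays the value of the switch, with whichever polarity we choose.

Give each copy of a variable a switch with palette $\{1,2\}$. All switches will have constant size.

**Clause gadgets.** For each clause, create three more switches, called *selectors*, and elements $z_1,z_2,z_3$ of type $\{0,1,2\}$. In the case $(2,3)$, identify $z_1$ with $z_2$. Add the *central request* $\{z_1,z_2,z_3\}$ and a port from selector $j$ to $z_j$, as follows.

| Selector | Palette | Port color if false | Port color if true |
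|---|---|---|---|
| 1 | $\{0,1\}$ | 1 | 0 |
| 2 | $\{0,2\}$ | 2 | 0 |
| 3 | $\{0,1\}$ | 0 | 1 |

If all selectors are false, no color remains for the central request. If exactly one is true, the ports have colors $(0,2,0)$, $(1,0,0)$ or $(1,2,1)$. In each of these cases, the first two ports differ and a color remains for the central request.

The palette of selector $j$ shares exactly one color with $\{1,2\}$. Create a new element of type $\{0,1,2\}$ and two ports to it. One comes from selector $j$ and takes the shared color when the selector is true. The other comes from the switch of the $j$th literal and takes the shared color when the literal is false. These ports clash exactly when the selector is true and the literal is false.

Consequently, given the values of its variables, the gadget can be colored if and only if the clause is satisfied. We regard the selectors and all these ports as part of the gadget.

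**Output gadgets.** For a constraint $f$, create elements $y$ and $y'$ of types $\{1,2\}$ and $\{1\}$. If $f$ has an escape subset, add it to both types. Add a port to $y$ from the output copy of $f$, taking color 1 when that copy is false. The trigger of $f$ is $\{y,y'\}$. It can take a basic color exactly when the output copy is true.

All requests other than triggers form the preamble. Each request has at most $k$ elements, and each type has at most three members. Each element occurs at most $r$ times, and no more often than the number of basic subsets containing it. So the input is valid, and the basic subsets satisfy (F1).

**Proof of (a).** Take an assignment satisfying $A\setminus V$, evaluate all circuits, and give each copy the value of its variable. All clauses hold, so the preamble can be colored with basic subsets. The triggers of $A\setminus V$ take color 1. The triggers of $V$ take their waivers or escape subsets.

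**The map Del.** Given $W$, call a copy *damaged* if $W$ contains the waiver of a request in its switch, in the gadget of a clause containing it, or in its output gadget, including the trigger. At most $3|W|$ copies are damaged.

Remove the damaged copies from the expanders. Call a copy *bad* if it is damaged, or if its remaining component contains at most half of all copies of its variable. Such a component $K$ has at least $|K|$ edges to damaged copies. Hence at most $3(1+\Delta)|W|$ copies are bad.

Let $\mathrm{Del}(W)$ consist of the constraints to which a bad copy belongs. As $W$ grows, components only shrink, so this map preserves inclusion.

**Proof of (b).** Fix a coloring from $P$. The switch of each undamaged copy has a truth value, and every clause whose copies are all undamaged is satisfied. The copies of a variable that are not bad lie in a single component, so they agree. Give the variable their common value, or any value if all its copies are bad.

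Let $f\in A\setminus\mathrm{Del}(W)$ have no escape subset in $P$. Its gate clauses hold under this assignment. Its trigger has a basic color, so its output is true. Thus the assignment satisfies $f$. □

## 4 LOWER BOUNDS

In the *deletion game*, constraints from a known pool arrive in batches. After each batch, a player permanently deletes some of the constraints that have arrived, so that the remaining ones are simultaneously satisfiable. Each deletion costs 1.

Let $T$ be a sufficiently large power of two. Our constraints concern an assignment $w\in\{0,1\}^T$. We use two known facts.

**Fact 1** (Sipser and Spielman, 1996). *For some constant $0<\gamma<1/8$, there are $T/2$ homogeneous parity checks of total length $O(T)$ with the following property. For every set $S$ of at most $\gamma T$ variables, at least $|S|$ checks contain exactly one variable of $S$.*

Indeed, take a bipartite expander of constant left degree $D\ge2$ in which such sets have at least $3D|S|/4$ neighbors. At least $D|S|/2$ of those neighbors are adjacent to exactly one member of $S$.

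**Fact 2** (Ishai et al., 2008). *There is a pairwise independent family of functions $\{0,1\}^b\to\{0,1\}^b$, each computed by a circuit of size $O(b)$.*

Call two assignments *far* if they differ in more than $\gamma T$ variables. The next lemma confines the effect of deleting checks to a small set of variables.

**Lemma 3.** *Let $E$ be a set of at most $\gamma T/2$ checks. There is a set $Z$ of at most $|E|$ variables such that any two assignments that satisfy all checks outside $E$, and differ somewhere outside $Z$, are far.*

*Proof.* Call a set $S$ of variables *closed* if $|S|\le\gamma T$ and every check containing exactly one variable of $S$ is in $E$. By Fact 1, a closed set has size at most $|E|\le\gamma T/2$.

The union of two closed sets therefore has size at most $\gamma T$. A check meeting this union exactly once meets one of the two sets exactly once. So the union is closed. It follows that the union $Z$ of all closed sets is closed, and $|Z|\le|E|$.

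Suppose two assignments satisfy all checks outside $E$ and are not far. The set on which they differ meets each such check an even number of times. It is therefore closed, and so lies in $Z$. □

Next we construct constraints that are cheap for one assignment and expensive for many far ones.

**Lemma 4.** *There are $16T^2$ constraints, called tests, each of circuit size $O(\log T)$, such that:*

*(a) every assignment violates at most $32T$ tests;*

*(b) for any $T/8$ pairwise far assignments, at least $T^2/2$ tests are violated by at least one of them.*

*Proof.* Choose the tests independently. For each test, sample $b=\lceil\gamma^{-1}\ln T\rceil$ variables uniformly with replacement, and apply a random function from Fact 2 to them. The test is violated if the first $\log_2T$ output bits are all zero.

A fixed assignment violates a test with probability $1/T$. By the Chernoff bound, it violates more than $32T$ tests with probability at most $e^{-16T/3}$. So (a) fails with probability at most $2^Te^{-16T/3}=o(1)$.

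Two far assignments agree on the sampled variables with probability at most $(1-\gamma)^b\le1/T$. They therefore both violate the test with probability at most $2/T^2$. By inclusion–exclusion, at least one of $T/8$ pairwise far assignments violates it with probability at least
$$\frac18-\binom{T/8}{2}\frac2{T^2}\ge\frac1{16}.$$
The expected number of such tests is at least $T^2$. The number falls below $T^2/2$ with probability at most $e^{-T^2/8}$. There are at most $2^{T^2/8}$ families of $T/8$ assignments, so (b) also fails with probability $o(1)$. □

**The Input Distribution.** The solutions of the checks form a linear space of dimension at least $T/2$. Hence there are distinct positions $i_1,\dots,i_{T/2}$ on which these solutions take all possible patterns. Draw independent uniform bits $\beta_1,\dots,\beta_{T/2}$.

– Batch 0 contains every test once and every check $T$ times.

– Batch $t$, for $1\le t\le T/2$, contains the constraint $w_{i_t}=\beta_t$, repeated $T$ times.

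Let $\Pi_T$ be the pool of all these constraints, for both values of every $\beta_t$. It has $O(T^2)$ members, and $\|\Pi_T\|=O(T^2\log T)$.

**Lemma 5.** *For every outcome of the bits, deleting at most $32T$ constraints makes the whole input satisfiable. Every online player deletes at least $\gamma T^2/4$ constraints in expectation.*

*Proof.* Some solution of the checks agrees with all the $\beta_t$. By Lemma 4(a), it violates at most $32T$ constraints.

For the second claim, fix the player's random choices. Let $w^t$ be the lexicographically first assignment satisfying the constraints kept after batch $t-1$. Call $t$ a *miss* if $w^t_{i_t}\ne\beta_t$. Since $w^t$ depends only on earlier bits, the number of misses is binomial with parameters $T/2$ and $1/2$. With probability at least $1/2$, there are at least $T/4$ misses. We show that the player then makes at least $\gamma T^2/2$ deletions.

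Suppose it makes fewer. Call a check, or a batch $t\ge1$, *erased* if all its $T$ repetitions are eventually deleted. Fewer than $\gamma T/2$ checks and batches are erased in total. Let $E$ be the set of erased checks, and take $Z$ from Lemma 3. Every $w^t$ satisfies all checks outside $E$.

Discard each miss $t$ whose batch is erased or for which $i_t\in Z$. Since $|Z|\le|E|$, at least $T/4-\gamma T/2\ge T/8$ misses remain. If $t<t'$ are two of them, then
$$w^{t'}_{i_t}=\beta_t\ne w^t_{i_t}\qquad\text{and}\qquad i_t\notin Z.$$
By Lemma 3, $w^t$ and $w^{t'}$ are far.

Every test violated by some $w^t$ has been deleted. Lemma 4(b) now gives at least $T^2/2$ deletions, a contradiction. □

**Four Subsets and Unit Costs.** If $(k-1)(r-1)\ge2$, then either $k\ge3$ and $r\ge2$, or $k\ge2$ and $r\ge3$. So we may apply Lemma 2 to $\Pi_T$, with no escape subsets. Give every item cost 1. Present the preamble, followed by the triggers of the successive batches. By Lemmas 2(a) and 5,
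$$Opt\le4+32T. \tag{1}$$

Any algorithm yields a player for the deletion game. After each batch, the player deletes the arrived constraints in $\mathrm{Del}(W)$, where $W$ is the set of waivers paid for so far. This is legal by Lemma 2(b).

Since $W$ only grows and $\mathrm{Del}$ preserves inclusion, the total number of deletions is at most $C$ times the algorithm's final cost. By Lemma 5, that cost has expectation at least $\gamma T^2/(4C)$. Some fixed choice of the bits therefore gives ratio $\Omega(T)$.

The construction has $O(T^2\log T)$ elements. Choose $T=\Theta(\sqrt{n/\log n})$ and pad the universe with elements that are never requested. We have proved the following.

**Theorem 1.** *Let $(k-1)(r-1)\ge2$. For every sufficiently large $n$, there is a set system with $n$ elements, four subsets and $d\le3$ on which every randomized algorithm for OSC-HCR has competitive ratio $\Omega(\sqrt{n/\log n})$. All subset costs and happiness costs equal 1.*

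**Refunds.** Now let subsets cost 1 and waivers cost $h\ge1$. Replace each member $f$ of $\Pi_T$ by $\mu=\lceil T/h\rceil$ duplicates, which share an escape subset $X_f$ and arrive together. Apply Lemma 2 to this pool. Buying escape subsets shows that (1) holds for the input and for all its prefixes.

Consider an $\alpha$-competitive algorithm with refunds. At the end of batch $t$, let $W_t$ be the waivers of the requests that are currently split. Let $P_t$ consist of $W_t$ and the subsets bought so far. The input could end at this point, so
$$\mathbb E[c(P_t)]\le\alpha(4+32T). \tag{2}$$

Define a player for $\Pi_T$ as follows. After batch $t$, it deletes each arrived $f$ for which $X_f\in P_t$, or all of whose duplicates lie in $\mathrm{Del}(W_t)$. By Lemma 2(b), the remaining constraints are satisfiable. Since $|W_t|\le c(P_t)/h$ and $\mu h\ge T$, the total number of deletions is at most
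$$c(P_{T/2})+\sum_{t=0}^{T/2}\frac{C|W_t|}{\mu}\le c(P_{T/2})+\frac CT\sum_{t=0}^{T/2}c(P_t).$$
By (2), this has expectation $O(\alpha T)$. Lemma 5 gives $\alpha=\Omega(T)$.

There are $O(T^2)$ subsets and $O((T^2+T^3/h)\log T)$ elements. Taking $T$ as large as this bound permits gives our second theorem.

**Theorem 2.** *Let $(k-1)(r-1)\ge2$ and $h\ge1$. Every randomized algorithm for OSC-HCR with refunds has competitive ratio*
$$\Omega\left(\min\left\{\left(\frac{nh}{\log n}\right)^{1/3},\ \left(\frac n{\log n}\right)^{1/2}\right\}\right),$$
*even if $m\le n$, $d\le3$, all subsets cost 1, and all happiness costs equal $h$.*

## 5 ONLINE ALGORITHMS

By Lemma 1, it suffices to maintain a feasible collection. Items of cost zero are bought as soon as they appear. There are at most $N=rn$ requests.

**Paths and Cycles.** Suppose $r=1$ or $k=r=2$. The conflict graph then has maximum degree at most two.

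For a collection $F$, an *obstruction* is an inclusion-minimal set of requests that cannot be properly colored from the lists $L(R)\cap F$. The *demands* of $F$ are the following sets of items:

– for each element at which $F$ violates (F1), the subsets outside $F$ that contain it;

– for each obstruction $K$, the set $\bigcup_{R\in K}L(R)\setminus F$.

Every feasible collection meets every demand. A demand has at most $M$ items, where $M=d+1$ if $r=1$, and $M=m+2n$ otherwise.

Put $\lambda=24\ln(2n)$. Each item $i$ has a cost $c_i$, an independent uniform threshold $\theta_i\in(0,1]$, and a value $x_i$. The value starts at 0, or at 1 if $c_i=0$. Throughout, $F=\{i:\lambda x_i\ge1\}$ and $x(Q)=\sum_{i\in Q}x_i$.

> **Algorithm 1.** When a request arrives:
>
> i. While some demand $Q$ of $F$ has $x(Q)<1$, raise each $x_i$ with $i\in Q$ at rate $(x_i+1/M)/c_i$, until $x(Q)=1$ or an item joins $F$.
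>
> ii. Buy every item with $\lambda x_i\ge\theta_i$.
>
> iii. If the purchases are not feasible, buy an optimal collection for the requests so far.

Step i terminates. The set $F$ changes finitely often, and between changes each demand is treated at most once.

**General Conflict Graphs.** Fix $k$ and $r$, and put $\delta=k(r-1)$. While the optimum is zero, the free items suffice. Afterwards, let $B$ be the least number of the form $2^j$, with $j\in\mathbb Z$, that is at least the current optimum. A *phase* is a maximal run of steps with the same $B$.

Name the waivers in advance by their steps, so that there are $m+N$ item names. Put $s=\sqrt{n/\ln(m+N+1)}$, and call an item *cheap* if it costs at most $B/s$. A *candidate* is a set of at most $s$ names whose revealed items cost at most $B$ and are feasible together with all revealed cheap items.

> **Algorithm 2.** At the start of each phase, order the candidates uniformly at random. In each step:
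>
> i. For each request so far, make sure that $\delta+1$ cheap items of its list are owned, or all of them if there are fewer.
>
> ii. For each element, make sure that $r$ cheap subsets containing it are owned, or all of them if there are fewer.
>
> iii. Buy the revealed items of the first set in the order that is still a candidate.

**Refunds.** Suppose subsets cost 1 and happiness costs are at most a known $h\ge1$. Use the same phases, and put $\rho=(Nh\ln(m+1))^{1/3}$. For a family $A$ of subsets, let $u(A)$ be the least cost of waivers that, together with $A$, currently satisfy (F2). A *candidate* is now a family of at most $B$ subsets with $u(A)\le B$.

> **Algorithm 3.** Maintain (F1) with the $O(\log^2(mn))$-competitive algorithm of (Alon et al., 2005). At the start of each phase, order the candidates uniformly at random. In each step:
>
> i. If the phase is new, or the current family $A$ has $u(A)>(1+\rho)B$, replace $A$ by the first remaining candidate and buy it.
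>
> ii. Serve the requests using a coloring that attains $u(A)$.

## 6 COMPETITIVE ANALYSIS

We begin with the property that makes paths and cycles easy.

**Lemma 6.** *Suppose $r=1$ or $k=r=2$. If $P\supseteq F$ contains at least three items of every demand of $F$, then $P$ is feasible.*

*Proof.* Condition (F1) holds because $r\le2$. For (F2), we claim that every obstruction $K$ contains a request with at least three colors in $P$.

By minimality, $K$ is connected, so it is a path or a cycle. If some request of $K$ has no color in $F$, then $K$ consists of that request alone, and the claim follows.

Otherwise, call a request *rigid* if it has exactly one color in $F$. Suppose $K$ has three rigid requests. Cutting at them divides $K$ into proper subpaths that cover all its edges and overlap only in rigid requests. Each subpath is colorable by minimality, and the colorings agree on the overlaps. This colors $K$, a contradiction. So $K$ has at most two rigid requests.

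Now consider three items of $P$ in the demand of $K$. If one lies in the list of a request of $K$ that is not rigid, that request has at least three colors. If not, one rigid request receives at least two of the three items, and it has at least three colors. This proves the claim.

Set aside all requests with at least three colors in $P$. The others contain no obstruction, so they can be colored from $F$. The requests set aside can then be colored greedily, since each has at most two neighbors. □

**Lemma 7.** *Algorithm 1 maintains $\sum_i c_ix_i\le2\ln(M+1)\,Opt$.*

*Proof.* While a demand $Q$ is treated, the sum grows at rate $x(Q)+|Q|/M\le2$. At all such times, some item of a fixed optimal collection is being raised.

An item raised for total time $\tau$ has value $(e^{\tau/c_i}-1)/M$, which is at most 1. Hence $\tau\le c_i\ln(M+1)$. Summing over the optimal collection bounds the total time by $\ln(M+1)\,Opt$. □

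Step ii therefore has expected cost at most $2\lambda\ln(M+1)\,Opt$, and it always buys all of $F$.

The values $x_i$, and hence the demands, do not depend on the thresholds. After Step i, the items of any demand $Q$ pass their thresholds independently, with probabilities $\lambda x_i<1$ that sum to at least $\lambda$. By the Chernoff bound, fewer than three pass with probability at most $e^{-\lambda/8}=(2n)^{-3}$.

A graph of maximum degree two on at most $2n$ vertices has at most $4n^2$ connected vertex sets. So there are at most $5n^2$ demands at the end of each of at most $2n$ steps. By Lemma 6, the expected number of steps in which Step iii buys anything is less than 2. Each such step costs at most $Opt$. This proves the following.

**Theorem 3.** *For $k=r=2$, OSC-HCR has an $O(\log(m+n)\log n)$-competitive randomized algorithm. For $r=1$ and any $k$, the same algorithm is $O(\log(d+1)\log n)$-competitive.*

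For the other two algorithms, we use a standard observation.

**Lemma 8.** *Fix a decreasing sequence of nonempty subfamilies of a family with $J$ members, and order the members uniformly at random. The expected number of members that are ever first in the current subfamily is at most $1+\ln J$.*

*Proof.* List the members from the longest surviving to the shortest, breaking ties arbitrarily. The $j$th can be first only if it precedes the previous $j-1$ in the random order. This has probability $1/j$. Sum over $j$. □

In both algorithms, the family of candidates only shrinks during a phase, and it does not depend on the random choices. It is never empty. For Algorithm 2, the items of a current optimum that are not cheap form a candidate. For Algorithm 3, the subsets of a current optimum do. Finally, the values of $B$ over all phases sum to at most $4\,Opt$.

**Algorithm 2.** The chosen candidate is feasible together with all cheap items. We check that the cheap items actually owned are enough. Step ii preserves (F1). For (F2), a request with at most $\delta$ cheap items in its list has all of them available, so it keeps its color. Every other request has $\delta+1$ owned colors and can be colored last.

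In one phase, Steps i and ii buy $O(n)$ items, at a total cost of $O(nB/s)$. There are at most $(m+N+1)^s$ candidates, and at most $B$ is spent on any one of them. By Lemma 8, the expected cost of the phase is
$$O\left(\frac{nB}{s}\right)+B\bigl(1+s\ln(m+N+1)\bigr)=O\left(B\sqrt{n\log(m+n)}\right).$$

**Algorithm 3.** One request increases $u(A)$ by at most $h$, since it can take its own waiver. So within a phase, a family is abandoned only after more than $\rho B/h$ requests. Also, there are at most $(m+1)^B$ candidates. By these two facts and Lemma 8, the expected number of families bought in a phase is at most
$$1+\min\left\{\frac{Nh}{\rho B},\ B\ln(m+1)\right\}\le1+\sqrt{\frac{Nh\ln(m+1)}{\rho}}=1+\rho.$$
Each family costs at most $B$. The happiness cost of the last plan is at most $(1+\rho)B$, for the last value of $B$.

Summing over the phases gives our last theorem.

**Theorem 4.** *Fix $k$ and $r$, and allow unrestricted running time. OSC-HCR has an $O(\sqrt{n\log(m+n)})$-competitive randomized algorithm, with or without refunds. With refunds, unit subset costs, and happiness costs at most a known $h\ge1$, it also has a randomized algorithm with ratio*
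$$O\left((nh\log(m+1))^{1/3}+\log^2(mn)\right).$$

## 7 CONCLUDING THOUGHTS

Once requests may contain several elements and elements may repeat, a polylogarithmic guarantee survives in exactly one case, $k=r=2$. A third element per request or a third arrival per element makes the ratio polynomial. Neither free reassignment nor refunds prevent this.

For fixed $k,r$ and polynomial $m$, a factor of $O(\log n)$ remains between our bounds. In the lower bound, the only logarithmic loss is the circuit size of the tests in Lemma 4. We have also not determined the ratio when $k$ and $r$ grow with $n$.

Finally, our clause gadget uses elements that lie in three subsets. It remains open whether $d=2$ permits a polylogarithmic ratio under Definition 1 for every fixed $k$.
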